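# How Many Observations Does a Multivariate Transformation Model Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coresets allow multivariate conditional transformation models (MCTMs) to be fitted to a few dozen weighted observations, sometimes fewer than the number of basis coefficients. We ask when such a fit exists. With $J$ outputs and monotone Bernstein polynomials of degree $d$, almost sure existence of the maximum likelihood estimator requires $Jd+1$ observations. We prove that the typical requirement is much smaller. If $d\to\infty$ and $d\le J^{1-\alpha}$ for a fixed $\alpha>0$, there is a sharp phase transition at $(1+o(1))J\log d$ observations. Below it the likelihood is unbounded, and above it the maximum is attained. This holds for all well-conditioned Gaussian copulas and all marginal densities bounded above and below. To leading order, the threshold depends on neither the copula nor the margins. The proof combines the Gaussian width of the Bernstein cone with a Gaussian replacement principle for dependent features.

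## 1 INTRODUCTION

Data reduction replaces a large sample by a small weighted one. Ding et al. (2026) developed this approach for MCTMs, and their experiments go down to very small sizes. For example, they fit ten outputs with seven basis functions each to 50 observations, chosen by importance sampling or uniformly at random.

It is not evident that a maximizer exists at such sizes. The model can tune its marginal transformations until the transformed outputs are linearly dependent on the sample, and then the likelihood diverges. The coreset analysis of Ding et al. excludes this by assuming a uniform bound on the likelihood contributions. We determine how many random observations exclude it.

### 1.1 Brief Introduction to MCTMs

We consider the unconditional model of Klein et al. (2022) for observations $y_i\in(0,1)^J$. Output $j$ is transformed by a Bernstein polynomial $h_j$ of degree $d$ whose $d+1$ coefficients are nondecreasing and not all equal. Equivalently, $h_j$ is a constant plus a nonzero nonnegative combination of

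$$F_k(y)=\mathbb P(\mathrm{Bin}(d,y)\ge k),\qquad k\in[d].$$

Given weights $w_i>0$, a maximum likelihood estimator (MLE) minimizes

$$f(h,\lambda)=\sum_{i=1}^n w_i\sum_{j=1}^J\Big[\tfrac12\Big(h_j(y_{ij})+\sum_{l<j}\lambda_{jl}h_l(y_{il})\Big)^2-\log h_j'(y_{ij})\Big]$$

over the $h_j$ and all real $\lambda_{jl}$. For a sequence of observations, let $N$ be the least $n$ for which the first $n$ admit an MLE.

### 1.2 Our Goals and Contributions

1. **A sharp threshold.** We prove that $N/(J\log d)\to1$ in probability for data from a well-conditioned Gaussian copula. Thus each output costs $\log d$ observations rather than $d$.
2. **A limit for uniform subsampling.** Existence does not depend on the weights. Below the threshold, no reweighting of a uniform subsample produces an estimate.
3. **The extreme cases.** Almost surely $J+1\le N\le Jd+1$, and both ends have positive probability. For independent outputs, the threshold is $J\log\min(d,J)$ whenever $\min(d,J)\to\infty$.

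### 1.3 Related Work

**Transformation Models.** Klein et al. (2022) develop asymptotic likelihood theory for MCTMs, and Hothorn (2024) shows that the objective is biconvex. The lower bounds of Ding et al. (2026) are at least linear in $Jd$, but concern approximation of the entire loss on worst-case inputs. We know of no earlier sample size threshold for existence in this model.

**Existence Thresholds.** Almost sure thresholds have been studied for Gaussian graphical models (Gross and Sullivant, 2018). Phase transitions are known for binary regression (Cover, 1965; Candès and Sur, 2020; Tang and Ye, 2020). There the threshold is proportional to the number of coefficients and depends on the signal strength. Neither holds here. We use the statistical dimension of the monotone cone from Amelunxen et al. (2014) and the chamber counts of Kabluchko et al. (2017).

**Universality.** Oymak and Tropp (2018) transfer Gaussian phase transitions to matrices with independent entries, and Lahiry and Sur (2023) treat block dependence. Our features are dependent across all outputs, have growing kurtosis, and are constrained to a union of $2^J$ cones. We borrow Lindeberg replacement with smoothed maxima (Chatterjee, 2005) and the small-ball method (Mendelson, 2015). We also borrow the separation of a few heavy coordinates from a flat remainder (Oymak and Tropp, 2018; see also Misiakiewicz and Wen, 2026).

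## 2 THE EXISTENCE THRESHOLD

All proofs are in Appendix A. A *relation* is a tuple $(g_1,\dots,g_J)\neq0$ such that $\sum_j g_j(y_{ij})$ does not depend on $i$ and each $g_j$ is a combination of the $F_k$ with coefficients of one sign. The sign may depend on $j$.

**Lemma 2.1.** *If the sample has a relation, then $\inf f=-\infty$. Otherwise an MLE exists.*

Hence an MLE exists exactly when $n\ge N$, whatever the weights.

**Assumption.** Fix $K\ge1$. We have $y_{ij}=G_j^{-1}(\Phi(Z_{ij}))$ with independent rows $Z_i\sim\mathcal N(0,\Sigma)$. The correlation matrix $\Sigma$ has its eigenvalues in $[1/K,K]$. Each distribution function $G_j$ has a density on $[0,1]$ with values in $[1/K,K]$.

Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$, and put $L=\log d$ and $\gamma=\alpha/40$. In Lemmas 2.2–2.6, $d\le J^{1-\alpha}$ is sufficiently large and $J\le n\le2JL$. Constants $c,C>0$ depend only on $K,\alpha,\varepsilon$, and $\tilde O$ also hides powers of $\log J$.

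We split the latent variables as

$$Z_{ij}=\rho W_{ij}+\sqrt{1-\rho^2}\,E_{ij},\qquad \rho^2=1-\tfrac1{2K}.$$

Here $E$ has independent standard normal entries and is independent of $W$. The rows of $W$ are independent Gaussian vectors whose covariance is a correlation matrix of norm at most $2K$. Given $W$, all $y_{ij}$ are independent.

**1) Geometry of One Margin.** Fix an output and suppress its index $j$. Norms of functions refer to $L^2(G)$. Let $\phi_k$ be $F_k$ centered and scaled to norm one, and let $\mathcal C$ be the cone generated by the $\phi_k$. Define

$$Ph=\mathbb E[h(y_{ij})\mid W_{ij}],\qquad \|h\|_\perp^2=\|h\|^2-\|Ph\|^2.$$

In latent coordinates, $P$ multiplies the Hermite polynomial of degree $m$ by $\rho^m$. So $c\|h\|\le\|h\|_\perp\le\|h\|$ for centered $h$.

Put $k^*=\min(k,d+1-k)$. A *block* consists of the indices on one side of $(d+1)/2$ that share the value $\lfloor\log_2k^*\rfloor$. There are $O(L)$ blocks.

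**Lemma 2.2.**

*(a) $\|\phi_k\|_\infty\le C\sqrt{d/k^*}$ and $\mathbb E\max_k\phi_k^2\le CL$.*

*(b) $\langle\phi_k,\phi_l\rangle\ge0$ for all $k,l$, and $\langle\phi_k,\phi_l\rangle\ge c$ within a block. Hence $\|\beta\|_1\le C\sqrt b\,\|\sum_k\beta_k\phi_k\|$ whenever $\beta\ge0$ is supported on $b$ blocks.*

*(c) There is $\kappa=\kappa(K)$ such that $\|P\phi_k\|\le L^{-3}$ whenever $k^*\le d/L^\kappa$.*

Call $k$ *inner* if $L^4\le k^*\le d/L^\kappa$. All but $O(\log L)$ blocks consist of inner indices, and by (c) the copula barely affects them. Let $\xi_\perp$ be the centered linear Gaussian process with variance $\|h\|_\perp^2$.

**Lemma 2.3.** *We have*

$$\mathbb E\sup\{\xi_\perp(h):h\in\mathcal C,\ \|h\|_\perp\le1\}\le\sqrt L+C\log L.$$

*There is a set $I$ of $O(L^3)$ inner indices, containing $k_0=\lfloor d/L^\kappa\rfloor$, that generates a cone $\mathcal C_I$ with*

$$\mathbb E\sup\{\xi_\perp(h):h\in\mathcal C_I,\ \|h\|\le1\}\ge\sqrt L-C\log L.$$

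**2) Gaussian Replacement.** Put

$$X_{ij}=(\phi_k(y_{ij}))_{k\le d},\quad m_{ij}=\mathbb E[X_{ij}\mid W],\quad \Gamma_{ij}=\mathrm{Cov}(X_{ij}\mid W),\quad \Gamma_j=\mathbb E\Gamma_{ij}.$$

Thus $\Gamma_j$ is the Gram matrix of the $\phi_k$ for $\|\cdot\|_\perp$. For $v\in\mathbb R^n$ and $\beta=(\beta_j)_j\in(\mathbb R^d)^J$, write

$$B_X(v,\beta)=\sum_{i,j}v_i\langle\beta_j,X_{ij}\rangle,\qquad a_j=\|\beta_j\|_1.$$

Call $v$ *flat* if $\|v\|_\infty\le J^{2\gamma-1/2}$, and $\beta$ *flat* if $\|a\|_\infty\le J^{2\gamma}$.

**Lemma 2.4.** *There is an event $\mathcal G$, determined by $W$ and of probability at least $1-e^{-J}$, with the following property. Let $R\subseteq[n]$ and $S\subseteq[J]$. Condition on a value of $W$ in $\mathcal G$ and on all $E_{ij}$ with $(i,j)\notin R\times S$.*

*Let $M(X)$ arise from $B_X(v,\beta)$ by at most three nested minima or maxima over ranges fixed by this conditioning. Each range is either finite of size $e^{\tilde O(J)}$, or a compact set of vectors $v$ or $\beta$ spanning a space of dimension $\tilde O(J)$. Suppose that always $\|v\|\le1$ and $\|a\|_1\le J^2$, and that the restrictions $v_R$ and $\beta_S$ are flat.*

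*Obtain $\tilde X$ by replacing $X_{ij}$ on $R\times S$ with $m_{ij}+\zeta_{ij}$, where the $\zeta_{ij}\sim\mathcal N(0,\Gamma_j)$ are independent. Then for all $t$ and $0\le t'\le J$,*

$$\mathbb P(M(X)\le t)\le e^{\tilde O(J^{1-\gamma})}\Big(\mathbb P(M(\tilde X)\le t+t')+e^{-t'}\Big).$$

The multiplicative form permits a union bound over the locations of the heavy coordinates. The next lemma will control the means $m_{ij}$.

**Lemma 2.5.** *Let $f_{jk}$, for $j\in[J]$ and $k\in[d]$, be centered functions of a standard normal variable with $\|f_{jk}\|_2\le L^{-3}$ and $\|f_{jk}\|_\infty\le C\sqrt d$. With probability at least $1-e^{-J}$, all flat $v$ with $\|v\|\le1$ and all flat $\beta$ satisfy*

$$\Big|\sum_{i,j,k}v_i\beta_{jk}f_{jk}(W_{ij})\Big|\le CL^{-3}\sqrt{JL}\,\|v\|\,\|a\|_2+J^{1-\gamma}.$$

**3) Relations Are Spread Out.** A relation corresponds to a nonzero $\beta$, with each $\beta_j$ of one sign, for which $\sum_j\langle\beta_j,X_{ij}\rangle$ does not depend on $i$. Let $a_{(k)}$ be the $k$th largest $a_j$.

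**Lemma 2.6.** *With probability $1-O(1/\log J)$, every relation with $\|a\|_1=J$ satisfies $a_{(k)}\le\tilde O\big(\sqrt{J(k+d)}/k\big)$ for all $k\in[J]$.*

**Main Result.**

**Theorem 2.7.** *Fix $K$ and $\alpha$, and let $d\to\infty$ with $d\le J^{1-\alpha}$. Uniformly over all distributions satisfying the Assumption,*

$$\frac{N}{J\log d}\longrightarrow1\quad\text{in probability}.$$

**Extreme Cases.**

**Proposition 2.8.** *Under the Assumption, for all $J\ge2$ and $d\ge1$, we have $J+1\le N\le Jd+1$ almost surely. Both ends are attained with positive probability.*

**Corollary 2.9.** *Under the Assumption, let $D=\min(d,J)\to\infty$, with no other restriction on $d$. Then $N\ge(1-o(1))J\log D$ with probability tending to one. If $\Sigma$ is the identity, then $N/(J\log D)\to1$ in probability.*

## 3 DISCUSSION AND EXTENSIONS

**Choice of copula.** The factor $\log d$ counts the scales that a Bernstein polynomial resolves near the two ends of its support. Almost all of these lie in the tails, where a Gaussian copula makes the outputs nearly independent. We do not know whether tail dependence, as in a $t$-copula, moves the threshold.

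**Dimension dependence.** For dependent outputs and degrees beyond the range of Theorem 2.7, we prove only the lower bound in Corollary 2.9. The error term in Lemma 2.3 decays slowly relative to $\sqrt L$, so our results give no numerical prediction for small degrees.

**Importance sampling.** Lemma 2.1 applies to any weighted subset. Theorem 2.7 covers subsets chosen independently of the observed values, and it concerns existence rather than accuracy. The threshold for leverage score sampling with convex hull points remains open.

## 4 SUMMARY AND CONCLUSION

An MCTM has an MLE exactly when its sample satisfies no additive relation with monotone Bernstein components. Ruling these out almost surely takes $Jd+1$ observations. In the regime of Theorem 2.7, ruling them out with high probability takes $(1+o(1))J\log d$, for every well-conditioned Gaussian copula.

## A THEORETICAL RESULTS

### A.1 Preliminaries

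**Decoupling** (Chen et al., 2015). Let $V_1,\dots,V_J$ be jointly Gaussian vectors, each standard, whose joint covariance has norm at most $p$. For functions $f_j\ge0$,

$$\mathbb E\prod_jf_j(V_j)\le\prod_j\big(\mathbb Ef_j(V_j)^p\big)^{1/p}.$$

With $p=2K$, this applies to the columns of $(W,E)$, also after further independent Gaussian variables are appended. Applied to exponentials, it gives the following bounds by the usual Chernoff arguments.

If the $f_{ij}$ are centered functions of the entries $(W_{ij},E_{ij})$, bounded by $b$ and with variances summing to $V$, then

$$\mathbb P\Big(\Big|\sum_{i,j} f_{ij}\Big|>C(\sqrt{Vx}+bx)\Big)\le2e^{-x}.\tag{1}$$

If $f_j\ge0$ is a function of column $j$, then

$$\mathbb P\Big(\sum_j f_j\le\sum_j\mathbb Ef_j-x\Big)\le\exp\Big(-cx^2\Big/\sum_j\mathbb Ef_j^2\Big).\tag{2}$$

For bounded $f_j$, expanding the moment generating function at zero gives $\mathrm{Var}\sum_jf_j\le2K\sum_j\mathrm{Var}f_j$.

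**Gordon's inequality** (Gordon, 1985; Thrampoulidis et al., 2015). Let $\Xi$ be a standard Gaussian matrix and $g,g'$ independent standard Gaussian vectors. Let $v=v(x)$, $u=u(z)$ and $\Psi(x,z)$ be continuous on compact sets. Then

$$\mathbb P\Big(\min_x\max_z\,[v^T\Xi u+\Psi]<t\Big)\le2\,\mathbb P\Big(\min_x\max_z\,\big[\|v\|g^Tu+\|u\|g'^Tv+\Psi\big]\le t\Big).$$

**Proof of Lemma 2.1.** Take a relation with common value $c_0$. Let $j$ be the largest index with $g_j\ne0$, and assume after a global sign change that $g_j$ is increasing. Put $h_j=t(g_j-c_0)$. For the other $l$ with $g_l\neq0$, choose $h_l=\pm g_l$ increasing and $\lambda_{jl}$ so that $\lambda_{jl}h_l=tg_l$. Set all remaining $h_l(y)=y$ and all remaining entries of $\lambda$ to zero. The $j$th square vanishes on the sample, so $f$ equals a constant minus $(\sum_iw_i)\log t$. Let $t\to\infty$.

Now suppose there is no relation. Write $h_j=b_j+s_jr_j$ with $b_j\in\mathbb R$, $s_j>0$ and $r_j\in\mathrm{conv}(F_1,\dots,F_d)$. The all-ones vector and the vectors $(r_j(y_{ij}))_i$ are linearly independent. By compactness, their least singular value is bounded below uniformly in $r$. Also, $r_j'(y_{ij})$ is bounded above and below by positive constants. With constants depending on the data,

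$$f\ge c\sum_j\Big[\Big(b_j+\sum_{l<j}\lambda_{jl}b_l\Big)^2+s_j^2+\sum_{l<j}\lambda_{jl}^2s_l^2\Big]-\Big(\sum_iw_i\Big)\sum_j\log s_j-C.$$

On a sublevel set, each $s_j$ is therefore bounded away from $0$ and $\infty$. Then $\lambda$ is bounded, and by induction on $j$ so is $b$. The sublevel sets are compact, and the minimum is attained. ∎

### A.2 Geometry of One Margin

Let $s_t=\mathbf 1_{[t,1]}-(1-G(t))$, so that

$$\langle s_t,s_u\rangle=G(t)(1-G(u))\quad\text{for }t\le u,\qquad \|s_t-s_u\|^2\le K|t-u|.\tag{3}$$

Let $U_k\sim\mathrm{Beta}(k,d+1-k)$. It has mean $t_k=k/(d+1)$ and variance at most $k^*/d^2$. Since $F_k(y)=\mathbb P(U_k\le y)$, the centered version of $F_k$ is $\bar F_k=\mathbb Es_{U_k}$.

**Proof of Lemma 2.2.** All inner products are nonnegative by (3). For the rest we may assume $k,l\le(d+1)/2$, by symmetry.

We have $\mathbb EU_k^2\le2t_k^2$. The Paley–Zygmund and Chebyshev inequalities show that $U_k\in[t_k/2,3/4]$ with probability at least $1/16$. By (3), $\langle\bar F_k,\bar F_l\rangle\ge c\min(t_k,t_l)$. Also $\|\bar F_k\|^2\le\mathbb E\|s_{U_k}\|^2\le Kt_k$. This proves the first sentence of (b), and the second follows by Cauchy–Schwarz over the blocks.

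Markov's inequality gives $|\bar F_k(y)|\le\min(1,t_k/y)+Kt_k$. Hence $|\phi_k(y)|\le C\min(\sqrt{d/k},\,y^{-1/2})$, which proves (a).

Finally, $\|\phi_k\|_1\le C\sqrt{t_k}$. With $q=1+\rho^2<2$, Gaussian hypercontractivity and interpolation give

$$\|P\phi_k\|\le\|\phi_k\|_q\le\|\phi_k\|_1^{2/q-1}\le Ct_k^{1/q-1/2}.$$

This proves (c). ∎

**Proof of Lemma 2.3.** Let $\xi$ be the centered linear Gaussian process with variance $\|h\|^2$. The *width* of a cone is the expected supremum of $\xi$ over its elements of norm at most one.

Put $\hat s_t=s_t/\|s_t\|$ and $e_k=\hat s_{G^{-1}(t_k)}$. The $e_k$ generate a cone $\mathcal S$ isometric to the cone of nondecreasing vectors in $\mathbb R^{d+1}$ with sum zero. Its statistical dimension is $\sum_{i=2}^{d+1}1/i$, and this differs from its squared width by at most one (Amelunxen et al., 2014). So $\mathcal S$ has width $\sqrt L+O(1)$. By (3), the $e_k$ also satisfy Lemma 2.2(b).

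From (3) and the variance of $U_k$,

$$\|\phi_k-\hat s_{t_k}\|\le C(k^*)^{-1/4},\qquad\|\hat s_t-\hat s_u\|^2\le\frac{C|t-u|}{\min(t,1-t)}.$$

Let $k^*$ run through a rounded geometric progression of ratio $1+L^{-2}$. In either family, this gives a $C/L$-net of size $O(L^3)$ for the members with $k^*\ge L^4$. Only $O(L^4)$ members are left out. Consequently,

$$\mathbb E\max_k|\xi(\phi_k)|+\mathbb E\max_k|\xi(e_k)|\le C\sqrt{\log L}.$$

Let $I$ be such a net for the inner $\phi_k$, including $k_0$. Since $G$ is bi-Lipschitz, every inner $\phi_k$ is within $C/L$ of some $e_l$. Conversely, outside $O(\log L)$ blocks, every $e_l$ is within $C/L$ of some $\phi_k$ with $k\in I$.

Consider a set of nonnegative combinations of either family, all of norm at most $C$. By Lemma 2.2(b), two operations have little effect.

- Deleting the terms in $O(\log L)$ given blocks does not increase norms. It changes the expected supremum of $\xi$ by at most $C\log L$.
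- Moving every generator by at most $C/L$ changes norms by at most $C/\sqrt L$. It changes the expected supremum by at most $C\sqrt L\cdot\sqrt L/L=C$.

For the upper bound, let $h\in\mathcal C$ with $\|h\|_\perp\le1$, so that $\|h\|\le C$. Split $h=h_{\rm in}+h_{\rm out}$ into its inner terms and the others. Lemma 2.2 gives $\|Ph_{\rm in}\|\le C/L$, and therefore

$$1\ge\|h_{\rm in}\|^2+\|h_{\rm out}\|^2-(\|h_{\rm out}\|+C/L)^2\ge\|h_{\rm in}\|^2-C/L.$$

By Sudakov–Fernique we may replace $\xi_\perp$ with $\xi$. Delete $h_{\rm out}$ and move the remaining generators into $\mathcal S$. The resulting bound is $(1+C/\sqrt L)(\sqrt L+C)+C\log L$.

For the lower bound, the same operations applied to $\mathcal S$ show that $\mathcal C_I$ has width at least $\sqrt L-C\log L$. The process $\xi$ has the law of $\xi_\perp(h)+\xi'(Ph)$, where $\xi'$ is an independent process with variance $\|\cdot\|^2$. On the unit ball of $\mathcal C_I$, the second term has expected supremum at most $C\sqrt L\cdot L^{-3}\sqrt L\le1$. ∎

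### A.3 Gaussian Replacement

Put $\eta=J^{4\gamma-1/2}$. Flat vectors satisfy $|v_i|a_j\le\eta$, and $\eta\sqrt d\le J^{-16\gamma}$.

**Proof of Lemma 2.4.** Let $\nu_{ij}=\mathbb E[\|X_{ij}\|_\infty^2\mid W]$, which is at most $Cd$. Define $\mathcal G$ by the two inequalities

$$\sum_{i,j}\nu_{ij}\le CnJL,\qquad\max\Big|\sum_{i,j}\sigma_i\sigma'_j(\Gamma_{ij}-\Gamma_j)_{k_jl_j}\Big|\le\tilde O(J^{3/2}\sqrt d).\tag{4}$$

The maximum is over all signs $\sigma_i,\sigma'_j$ and all indices $k_j,l_j$, which makes $e^{\tilde O(J)}$ choices. Each entry of $\Gamma_{ij}$ is bounded by $Cd$ and has expected absolute value at most one, so its variance is at most $Cd$. Lemma 2.2(a), inequality (1) and a union bound give $\mathbb P(\mathcal G)\ge1-e^{-J}$.

*Smoothing.* Replace the compact ranges by nets of mesh $J^{-10}$. This changes $M$ by at most one if all feature entries are at most $J$ in absolute value. That is always true for $X$, and is true for $\tilde X$ except with probability $e^{-J}$. We may therefore assume finite ranges.

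Let $A_\omega$ denote the finitely many values $B_X(v,\beta)$. In $(M-t)_+$, replace each maximum by $\tau^{-1}\log\sum e^{\tau(\cdot)}$ with $\tau=J^\gamma$, and treat minima analogously. The result $\Theta$ differs from $(M-t)_+$ by at most $\tilde O(J^{1-\gamma})$. It is $1$-Lipschitz in the supremum norm of $(A_\omega)$.

The absolute values of the $r$th partial derivatives of one smoothed maximum sum to at most $C\tau^{r-1}$, for $r\le3$. By the chain rule the same holds for $\Theta$. For $\mathcal F=e^{-\Theta}$, the corresponding sums are thus at most $C\tau^{r-1}\mathcal F$.

*Matching the conditional covariances.* One entry of $R\times S$ at a time, replace $X_{ij}-m_{ij}$ with an independent $\mathcal N(0,\Gamma_{ij})$ vector. Fix all other entries and view $\mathcal F$ as a function of this centered entry $x$. Then $|\log(\mathcal F(x)/\mathcal F(0))|\le\eta\|x\|_\infty$, and the remainder of the second-order Taylor expansion at zero is at most

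$$C\tau^2\eta^3\|x\|_\infty^3\,e^{\eta\|x\|_\infty}\mathcal F(0).$$

Recall that $\eta\sqrt{dL}\le1$. Under either law of $x$, the expected remainder is at most $\tilde O(\tau^2\eta^3\sqrt d\,\nu_{ij})\mathcal F(0)$, while $\mathbb E\mathcal F(x)\ge c\mathcal F(0)$. The first two moments of the two laws agree. By (4), all replacements together change $\log\mathbb E\mathcal F$ by at most

$$\tilde O(\tau^2\eta^3\sqrt d\,nJ)=\tilde O(J^{1-6\gamma}).$$

*Averaging the covariances.* Interpolate linearly from $\Gamma_{ij}$ to $\Gamma_j$. By Gaussian integration by parts, the derivative of $\log\mathbb E\mathcal F$ along this path is at most

$$C\tau\max\Big|\sum_{i\in R,\,j\in S}v_iv_i'\,\beta_j^T(\Gamma_{ij}-\Gamma_j)\beta_j'\Big|$$

in absolute value, where the maximum is over flat $v,v',\beta,\beta'$. The sum is bilinear in $(v_iv'_i)_i$, which lies in a cube, and in $(\beta_j\otimes\beta_j')_j$, which lies in a product of $\ell_1$-balls. Passing to extreme points and using (4) gives the bound $\tilde O(\tau\eta^2J^{3/2}\sqrt d)=\tilde O(J^{1-11\gamma})$.

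Altogether,

$$\mathbb P(M(X)\le t)\le\mathbb Ee^{-(M(X)-t)_+}\le e^{\tilde O(J^{1-\gamma})}\,\mathbb Ee^{-(M(\tilde X)-t)_+},$$

which implies the claim. ∎

**Proof of Lemma 2.5.** For given $a$, the maximum is attained when each $\beta_j$ has a single nonzero coordinate $k_j$. Absorb its sign into $a_j$. For each of the $d^J$ choices of $(k_j)$, the sum is then bilinear in $(v,a)$.

Fix radii $r,r'$ that are powers of two in $[J^{-10},2J]$. Restrict $v$ and $a$ to the Euclidean balls of these radii, intersected with the cubes that define flatness. These symmetric convex bodies have $1/4$-nets in their own norms, of sizes at most $9^n$ and $9^J$. The maximum over the nets is at least half the full maximum.

Apply (1) with $V=L^{-6}r^2r'^2$, $b=C\eta\sqrt d$ and $x=CJL$. A union bound covers the nets, the indices and the radii, and gives

$$CL^{-3}\sqrt{JL}\,rr'+\tilde O(J^{1-16\gamma}).$$

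Round $\|v\|$ and $\|a\|_2$ up to admissible radii to finish. ∎

### A.4 Relations Are Spread Out

**Proof of Lemma 2.6.** For $\|a\|_1=J$, put $h_j=\sum_k\beta_{jk}\phi_k$ and $h(y)=\sum_jh_j(y_j)$. Write $\mathbb E_n$ for the sample mean, and let $\sigma_i$ be independent random signs. Symmetrization, contraction and Bernstein's inequality give

$$\mathbb E\sup_\beta\Big(|\mathbb E_nh|+\big|\mathbb E_n|h|-\mathbb E|h|\big|\Big)\le CJ\,\mathbb E\max_{j,k}\Big|\frac1n\sum_i\sigma_i\phi_k(y_{ij})\Big|=\tilde O(\sqrt J).$$

A relation satisfies $\mathbb E_n|h|=|\mathbb E_nh|$. By Markov's inequality, with probability $1-O(1/\log J)$ every relation therefore has $\mathbb E|h|\le\tilde O(\sqrt J)$.

We next bound $\mathbb E|h|$ from below, for fixed $\beta$ with each $\beta_j$ of one sign. Let $y,y'$ be two observations with the same $W$ and independent $E$. Put $\delta_j=h_j(y_j)-h_j(y'_j)$. Given $W$, these are independent and symmetric. By Lemma 2.2,

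$$ca_j^2/L\le\mathbb E\delta_j^2=2\|h_j\|_\perp^2\le2a_j^2,\qquad|\delta_j|\le C\sqrt d\,a_j.$$

We may assume $a_{(k)}>0$. Let $Q$ be the sum of $\delta_j^2/a_j^2$ over the $k$ largest $a_j$. Then $ck/L\le\mathbb EQ\le2k$, and decoupling gives $\mathrm{Var}\,Q\le Cd\,\mathbb EQ$. By the Khinchin and Hölder inequalities,

$$2\mathbb E|h|\ge\mathbb E\Big|\sum_j\delta_j\Big|\ge ca_{(k)}\mathbb E\sqrt Q\ge ca_{(k)}\frac{(\mathbb EQ)^{3/2}}{(\mathbb EQ^2)^{1/2}}\ge\frac{c\,a_{(k)}\,k}{L\sqrt{k+d}}.$$

Comparing the two bounds proves the lemma. ∎

### A.5 Main Result

**Proof of Theorem 2.7.** We treat the two sides of the threshold separately. Throughout, $u=(\Gamma_j^{1/2}\beta_j)_j$.

**Below the threshold.** Let $n=\lfloor(1-\varepsilon)JL\rfloor$. Let $\mathcal B_j$ consist of the $\beta_j\ge0$ supported on the set $I$ of output $j$ with $\|\sum_k\beta_{jk}\phi_k\|\le1$. Put $\mathcal B=\prod_j\mathcal B_j$. On $\mathcal B$ we have $a_j\le C\sqrt L$ and $\|u\|\le\sqrt J$.

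We show that $\max_{\beta\in\mathcal B}B_X(v,\beta)>0$ for every unit vector $v$. By separation, the origin then lies in the convex hull of the vectors $(\phi_k(y_{ij}))_i$, and this yields a relation.

Every unit vector is flat outside some set $T$ of $\lceil J^{1-4\gamma}\rceil$ rows. Fix $T$, put $R=[n]\setminus T$, and define

$$M_T(X)=\min_{\|v\|=1,\ v_R\text{ flat}}\ \max_{\beta\in\mathcal B}B_X(v,\beta).$$

We work on $\mathcal G$ and on the event of Lemma 2.5 for the functions $P\phi_k$, $k\in I$. Neither event depends on $T$. Form $\tilde X$ by replacing the rows in $R$. With $s=\|v_R\|$ and $b_j=\sum_{i\in T}v_iX_{ij}$, Lemma 2.5 gives

$$B_{\tilde X}(v,\beta)\ge v_R^T\Xi u+\sum_j\langle\beta_j,b_j\rangle-sJ-J^{1-\gamma},$$

where $\Xi$ is a standard Gaussian matrix independent of the data.

Put $\psi_j(z)=\max_{\beta_j\in\mathcal B_j}\langle\beta_j,z\rangle\ge0$. By Gordon's inequality, it suffices to bound the lower tail of

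$$\min_v\Big\{\sum_j\psi_j(b_j+s\zeta_j)-s\big(\sqrt J\|g'\|+J\big)\Big\}-J^{1-\gamma},\tag{5}$$

where the $\zeta_j\sim\mathcal N(0,\Gamma_j)$ are independent. Let $\omega=\sqrt L-C\log L$ be the lower bound in Lemma 2.3. Except with probability $e^{-J/2}$ we have $\|g'\|\le\sqrt n+\sqrt J$, and then

$$\sqrt J\|g'\|+J\le(1-\varepsilon/3)J\omega.$$

The expression in (5) depends on $v$ only through the unit vector $x=(v_T,s)$. Fix $x$, and let $\mu(x)$ be the unconditional expectation of $\sum_j\psi_j(b_j+s\zeta_j)$.

Since $b_j$ is centered, Jensen's inequality and Lemma 2.3 give $\mu(x)\ge sJ\omega$. Moreover, coordinate $k_0$ of $b_j+s\zeta_j$ is centered and has variance at least $c$. By Lemma 2.2(a), its fourth moment is at most $CL^\kappa$. Its positive part is a lower bound for $\psi_j$ and has mean at least $cL^{-\kappa/2}$. Hence

$$\mu(x)\ge J\max(s\omega,\ cL^{-\kappa/2}).$$

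We also have $\mathbb E\psi_j^2\le CL|I|\le CL^4$. By (2), the sum is at least $(1-\varepsilon/6)\mu(x)$ except with probability $\exp(-cJL^{-\kappa-4})$.

Take a union bound over a $J^{-10}$-net of the vectors $x$, which has size $e^{\tilde O(J^{1-4\gamma})}$. Passing from the net to all $x$ costs at most one, unless some coordinate of a $\zeta_j$ exceeds $J$ in absolute value. That has probability at most $e^{-J}$. Thus (5) exceeds $cJL^{-\kappa/2}$ except with probability $\exp(-cJL^{-\kappa-4})$.

Apply Lemma 2.4 with $t=0$ and $t'$ a small multiple of $JL^{-\kappa/2}$, and average over the conditioning. On the two events above, $M_T(X)\le0$ has probability at most $\exp(-cJL^{-\kappa-4})$. There are only $e^{\tilde O(J^{1-4\gamma})}$ sets $T$. So a relation exists with probability tending to one.

**Above the threshold.** Let $n=\lceil(1+\varepsilon)JL\rceil$.

*Removing the conditional means.* Let $H_m$ be the orthonormal Hermite polynomials, and put $q_m=H_m\mathbf 1_{[-L,L]}$ for $m\le m_0=\lceil C\log L\rceil$. Truncating the Hermite expansion of $P\phi_k$ gives

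$$P\phi_k=(\text{a combination of }1,q_1,\dots,q_{m_0})+f_{jk}$$

with $f_{jk}$ centered. The bound $\|H_m\|_4\le3^{m/2}$ yields

$$\|f_{jk}\|_2\le\rho^{m_0}+2m_03^{m_0/2}e^{-L^2/8}\le L^{-3}.$$

Also $\|f_{jk}\|_\infty\le C\sqrt d$, because $|q_m|\le(CL)^{m_0}=d^{o(1)}$. We work on $\mathcal G$ and on the event of Lemma 2.5 for these functions.

*Test vectors.* Fix a set $T$ of $r=\lceil J^{1-2\gamma}\rceil$ columns. Condition on $W$ and on these columns of $E$. Let $\mathcal V$ be the convex set of all $v$ with $\|v\|\le1$ that satisfy the following conditions.

- The vector $v$ is orthogonal to the all-ones vector and to $(q_m(W_{ij}))_i$ for all $j$ and $m\le m_0$.
- We have $|\langle v,z\rangle|\le\|z\|\log J/\sqrt n$ whenever $z$ is a coordinate vector or one of the vectors $(\phi_k(y_{ij}))_i$ with $j\in T$.

All these $v$ are flat. The first condition defines a subspace of dimension at least $n-Jm_0-1=(1-o(1))n$. A uniformly random unit vector in this subspace violates each of the at most $n+Jd$ inequalities with probability at most $2e^{-c\log^2J}$. Taking for $v$ the normalized projection of $g'$ shows that

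$$\mathbb E\sup_{v\in\mathcal V}g'^Tv\ge(1-o(1))\sqrt n.\tag{6}$$

For $\sigma\in\{\pm1\}^J$, let $\mathcal B_\sigma$ be the polytope of flat $\beta$ that vanish on $T$ and satisfy $\sigma_j\beta_j\ge0$ and $\|a\|_1=J/2$. Each vertex has at most $J+1$ nonzero coordinates, so there are $e^{\tilde O(J)}$ vertices. By the minimax theorem,

$$M_T(X):=\min_\sigma\min_{\beta\in\mathcal B_\sigma}\max_{v\in\mathcal V}B_X(v,\beta)=\min_\sigma\ \max_{v\in\mathcal V}\ \min_{\beta\text{ vertex of }\mathcal B_\sigma}B_X(v,\beta).$$

Thus Lemma 2.4 applies, with the columns outside $T$ replaced.

*The Gaussian problem.* Let $\mathcal U$ be the symmetric set of unit vectors $u$ that arise when each $\beta_j$ has one sign. By Cauchy–Schwarz, $\sup_{u\in\mathcal U}|g^Tu|\le(\sum_jY_j^2)^{1/2}$. Here $Y_j$ is the larger of two suprema, one for each sign, each distributed as the first supremum in Lemma 2.3. Both have variance at most one, by the Gaussian Poincaré inequality. Hence

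$$\mathbb E\sup_{u\in\mathcal U}|g^Tu|\le\sqrt J(\sqrt L+C\log L).$$

This is smaller than the bound in (6) by at least $c\sqrt n$. Apply Gordon's inequality with the roles of $u$ and $v$ exchanged, followed by Gaussian concentration. Except with probability $Ce^{-cn}$,

$$\max_{v\in\mathcal V}v^T\Xi u\ge c\sqrt n\,\|u\|\qquad\text{for all }\beta\in\textstyle\bigcup_\sigma\mathcal B_\sigma.$$

By Lemma 2.2(b), $\|u\|\ge c\|a\|_2/\sqrt L\ge c\sqrt{J/L}$. On $\mathcal V$, the means $m_{ij}$ contribute only through the $f_{jk}$. By Lemma 2.5, their contribution is at most $CL^{-2}\sqrt J\|u\|+J^{1-\gamma}$ in absolute value. It follows that $M_T(\tilde X)\ge cJ$.

Now apply Lemma 2.4 with $t$ and $t'$ small multiples of $J$. It gives $M_T(X)\ge cJ$ except with probability $e^{-cJ}$. A union bound over the at most $J^r$ sets $T$ shows that, with probability tending to one,

$$M_T(X)\ge cJ\qquad\text{for all }T.\tag{7}$$

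*Excluding relations.* With probability tending to one, the conclusion of Lemma 2.6 also holds, and Bernstein's inequality gives $\sum_i\phi_k(y_{ij})^2\le4n$ for all $j,k$.

Suppose that a relation exists. Normalize it by $\|a\|_1=J$, and let $T$ index the $r$ largest $a_j$. Since $d\le r$, Lemma 2.6 gives

$$\max_{j\notin T}a_j\le\tilde O(J^\gamma),\qquad\sum_{j\in T}a_j\le\tilde O(J^{1-\gamma}).$$

After scaling by a factor in $[1/2,1]$, the part of $\beta$ outside $T$ lies in some $\mathcal B_\sigma$. Every $v\in\mathcal V$ sums to zero, so $B_X(v,\beta)=0$ for the whole relation. The part inside $T$ contributes at most $2\log J\sum_{j\in T}a_j=o(J)$ in absolute value. Hence $M_T(X)=o(J)$, which contradicts (7).

By Lemma 2.1, $(1-\varepsilon)JL\le N\le\lceil(1+\varepsilon)JL\rceil$ with probability tending to one. ∎

### A.6 Extreme Cases

**Proof of Proposition 2.8.** Any $J$ observations satisfy an affine equation, and this is a relation because $y=\frac1d\sum_kF_k(y)$. Sums of univariate polynomials of degree at most $d$ form a space of dimension $Jd+1$. Almost surely, no nonzero element of this space vanishes at $Jd+1$ observations. This proves the two bounds.

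The data density is positive, so it remains to find open sets of samples attaining each bound. Take an interior point, together with $J$ points that each differ from it in a different single coordinate. These have no relation, since nonzero $g_j$ are strictly monotone. Having a relation is a closed condition, so the same holds for nearby samples.

For the other end, let $p(y)=y_2^d+\sum_jy_j-2^{-d}-J/2$. All its coefficients with respect to the $F_k$ are positive. Its zero set in the cube contains an open piece of a graph over $(y_2,\dots,y_J)$. A polynomial of degree at most $d$ that vanishes there is divisible by $p$, hence is a scalar multiple of $p$.

Therefore some $Jd$ points of this piece impose independent conditions on the space above, with kernel spanned by $p$. Under small perturbations of these points, the kernel moves continuously and its coefficients stay positive. The perturbed samples have a relation, so $N=Jd+1$ almost surely on this open set. ∎

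**Proof of Corollary 2.9.** Degree elevation preserves monotone Bernstein coefficients, so $N$ is nondecreasing in $d$. Apply Theorem 2.7 with degree $\min(d,\lfloor J^{1-\alpha}\rfloor)$ and let $\alpha\to0$. This gives the lower bound.

For independent outputs, it remains to prove $N\le(1+o(1))J\log J$ uniformly in $d$. Together with Theorem 2.7 for $d\le J^{1-\alpha}$, this gives the upper bound.

Fix the support of a relation, of size $s\ge2$, and its signs. Let $V$ be the space of $s$-tuples of vectors in $\mathbb R^n$ that each have coordinate sum zero. The signed orderings of the $s$ columns select a uniformly random one of the $(n!)^s$ open chambers of the product braid arrangement in $V$. A relation forces this chamber to meet the subspace where the $s$ vectors add to zero, which has codimension $n-1$.

Write $\prod_{i=1}^{n-1}(t+i)^s=\sum_kc_kt^k$. A generic subspace of codimension $n-1$ meets exactly $2(c_n+c_{n+2}+\cdots)$ chambers (Kabluchko et al., 2017, Section 3). No subspace of that codimension meets more, because meeting an open chamber is stable under perturbation. For $t\ge1$, the probability of such a relation is therefore at most

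$$2t^{-n}\prod_{i=1}^{n-1}\Big(\frac{t+i}{1+i}\Big)^s\le2t^{-n}n^{J(t-1)}.$$

There are fewer than $3^J$ choices of support and signs. With $t=1+\varepsilon$ and $n=\lceil tJ\log J\rceil$, the total probability is at most

$$\exp\big(-(t\log t-t+1-o(1))J\log J\big),$$

which tends to zero. ∎
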